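# When $q$ can be lowered in $\ell_q$-minimization with a tight frame: a sharp D-RIP bound and the possible sets of exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for $\ell_q$-minimization with a tight frame are usually given on a range $(0,q_0]$, which suggests that lowering $q$ does no harm. We ask when this is true, for real signals and noiseless data. For each $0<q<1$ we find a constant $\gamma(q)$ such that, under the D-RIP condition $\delta_{2s}<\gamma(q)$, every $s$-sparse signal recovered by $\ell_1$-minimization is also recovered by $\ell_q$-minimization. No larger constant works for all $s$, even for the identity frame. The constant is strictly larger than the sharp bound of Zhang and Li, which assumes nothing about $\ell_1$-minimization. For example, $\gamma(2/3)\approx0.874$, against $0.808$. We also classify the sets of exponents for which all $s$-sparse signals are recovered. For $s\ge2$, the nonempty ones are exactly the relatively open subsets of $(0,1]$ that have finitely many components and contain all small exponents. Each occurs for a frame with one redundant vector.

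**Keywords:** Compressed sensing; Tight frame; $\ell_q$-minimization; Restricted isometry property

## 1 Introduction

Compressed sensing reconstructs a signal $x\in\mathbb R^N$ from measurements $y\approx Ax$, where $A\in\mathbb R^{n\times N}$. Many signals become sparse only after analysis by a redundant system, which leads to the following two notions.

**Definition 1** (Tight frame) A matrix $D\in\mathbb R^{N\times d}$ is a tight frame if $DD^*=Id$. A signal $x$ is $s$-sparse if $\|D^*x\|_0\le s$.

**Definition 2** (D-RIP) [2] The constant $\delta_s$ is the least $\delta\ge0$ such that
$$(1-\delta)\|Dz\|_2^2\le\|ADz\|_2^2\le(1+\delta)\|Dz\|_2^2\qquad\text{whenever }\|z\|_0\le s.$$

For $0<q\le1$, the $\ell_q$-minimization problem is
$$\min_{x'\in\mathbb R^N}\{\|D^*x'\|_q:\ \|Ax'-y\|_2\le\epsilon\}.\tag{1}$$
We say that it *recovers* $x$ if $x$ is its only solution for $y=Ax$ and $\epsilon=0$.

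**Definition 3** (Recovery set) $\mathcal Q=\mathcal Q(A,D,s)$ is the set of $q\in(0,1]$ for which (1) recovers every $s$-sparse signal.

In [6], Li and Lin proved that $\mathcal Q$ contains an interval $(0,q_0)$ if $\delta_{2s}<1/2$. In [7], Liang, Zhang and Zhang gave the value $q_0=2/3$. In [11], Zhang and Li showed that $1\in\mathcal Q$ if $\delta_{2s}<\sqrt2/2$. In [12], they obtained the following condition for $\ell_q$-recovery, which is stated for tight frames in [7]:
$$\delta_{2s}<\delta(q):=\frac{\eta}{2-q-\eta},\qquad\text{where }\eta>0\text{ and }\ \frac q2\eta^{2/q}+\eta-1+\frac q2=0.\tag{2}$$
The examples of Davies and Gribonval [4] show that (2) is sharp.

These results exhibit an interval inside $\mathcal Q$, but they do not say whether success at one exponent passes to smaller ones. For $D=Id$ and recovery of all $s$-sparse signals it does, by a theorem of Gribonval and Nielsen [5]. In that case $\mathcal Q$ is a relatively open interval (see [3]). For a single signal it need not: in [9], Wang, Xu and Tang found signals that $\ell_1$-minimization recovers and $\ell_q$-minimization does not.

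With a redundant frame, this reversal also affects $\mathcal Q$. Let the rows of $D\in\mathbb R^{3\times4}$ be an orthonormal basis of $(1,4,1,-84)^\perp$. Let $A\in\mathbb R^{2\times3}$ have kernel $\mathbb Rh$, where $D^*h=v=(16,16,4,1)^T$. If $u=D^*x\ne0$ is $2$-sparse with support $S$, then the pair
$$\big(|\langle\operatorname{sgn}u,v\rangle|,\ \|v_{S^c}\|_1\big)$$
is $(0,5)$, $(12,17)$, $(17,20)$ or $(5,32)$. The first number is always the smaller, so $1\in\mathcal Q(A,D,2)$. However, $u=(64,-16,0,0)^T$ gives
$$\|u+v\|_{1/2}^{1/2}=\sqrt{80}+3<12=\|u\|_{1/2}^{1/2},$$
so $1/2\notin\mathcal Q(A,D,2)$.

This paper answers two questions. First, how large must $\delta_{2s}$ be before $\ell_q$-minimization can lose a signal that $\ell_1$-minimization recovers? We find the exact threshold $\gamma(q)$, taken over all $s$, and show that it is strictly above (2). To our knowledge this is new even for $D=Id$. Second, which sets occur as $\mathcal Q$? We determine them for every $s\ge2$.

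Section 2 contains the lemmas. The theorems are stated in Sect. 3 and proved in Sect. 4, and Sect. 5 concludes.

*Notations:* The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $z_{\max(s)}$ keeps the $s$ entries of largest magnitude. We put
$$W=D^*\mathbb R^N,\qquad W_s=\{u\in W:\|u\|_0\le s\},\qquad K=D^*\ker A,$$
$$\Delta_q(u,v)=\|u+v\|_q^q-\|u\|_q^q.$$
Thus (1) recovers $x$ if and only if $\Delta_q(D^*x,v)>0$ for all $v\in K\setminus\{0\}$. Note that $\Delta_q(\theta u,\theta v)=|\theta|^q\Delta_q(u,v)$.

## 2 Some useful lemmas

We begin with the threshold. For $0<q<1$ and $0\le\nu\le2$, let
$$\Lambda_\nu=\min_{t>0}\frac{1+\nu t+t^2}{t^q},\qquad f_\nu(t)=\Lambda_\nu t^q-\nu t,\qquad k_\nu=\sup\{t>0:f_\nu(t)<1-t^2\}.$$
We write $k_\nu(q)$, and similarly for the other quantities, when the exponent varies. Define
$$k(q)=\inf_{0\le\nu\le2}k_\nu,\qquad\gamma(q)=\frac{1-k(q)^2}{1+k(q)^2}.\tag{3}$$
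Since $\Lambda_\nu\le4$, we have $k(q)>0$. By construction,
$$f_\nu(t)\le1+t^2\ \ (t\ge0),\qquad f_\nu(t)\ge1-t^2\ \ (t\ge k_\nu),\qquad f_\nu(k_\nu)=1-k_\nu^2.\tag{4}$$

The minimum defining $\Lambda_\nu$ is attained at the positive root $\tau_\nu$ of $(2-q)t^2+(1-q)\nu t=q$. This root decreases continuously from $\tau_0=\sqrt{q/(2-q)}$ to $\tau_2=q/(2-q)$. Because $f_0$ is increasing, $k_0<\tau_0<1$.

**Lemma 4** *The following statements hold for $0<q<1$.*

(a) *$(1-k_0^2)/(1+k_0^2)=\delta(q)$, and $\gamma(q)>\delta(q)$.*

(b) *If $q\ge1-1/\sqrt2$, then $k(q)$ is the only positive solution of*
$$4k^q=q^q(2-q)^{2-q}(1+2k-k^2).\tag{5}$$

(c) *The function $\gamma$ is nonincreasing.*

*Proof* For $\nu<\nu'$, testing $\Lambda_\nu$ at $\tau_{\nu'}$ gives
$$f_{\nu'}(t)-f_\nu(t)\ge(\nu'-\nu)(\tau_{\nu'}^{1-q}t^q-t)>0\qquad(0<t<\tau_{\nu'}).\tag{6}$$

(a) Put $\eta=(k_0/\tau_0)^q$. Then $k_0^2=q\eta^{2/q}/(2-q)$ and $1-k_0^2=f_0(k_0)=2\eta/(2-q)$. These identities give both formulas in (2).

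Fix $t_1\in(k_0,\tau_0)$ and let $\nu>0$ be small. On $[k_0,t_1]$, (6) gives $f_\nu(t)>1-t^2$. The same holds on $[t_1,\infty)$, because $f_\nu(t)\ge f_0(t)-\nu t$ and $(f_0(t)-1+t^2)/t$ has a positive infimum there. Hence $k_\nu<k_0$.

(b) The derivative of $(1+2t-t^2)t^{-q}$ has the sign of $-[(2-q)t^2-2(1-q)t+q]$. The discriminant $4(2(1-q)^2-1)$ is nonpositive, so the function is strictly decreasing. Since $\Lambda_2=4q^{-q}(2-q)^{q-2}$, the number $k_2$ is the only positive solution of (5), and $k_2<\tau_2$. For $\nu<2$, (6) gives $f_\nu(k_2)<1-k_2^2$, so $k_\nu>k_2$.

(c) Let $0<p<q<1$. With $\tau=\tau_0(p)$ and $t=k_0(p)<\tau$,
$$\Lambda_0(q)t^q\le(1+\tau^2)(t/\tau)^q<(1+\tau^2)(t/\tau)^p=1-t^2.$$
Thus $k_0$ increases with the exponent.

Now fix $\nu\in[0,2]$ and put $\tau=\tau_\nu(q)$. For $r\in[p,q]$ and $\theta=(1-q)/(1-r)$, the weighted AM–GM inequality gives
$$(t/\tau)^q\le\theta(t/\tau)^r+(1-\theta)t/\tau.$$
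Inserting this into $f_\nu$ yields a majorant $\tilde\Lambda t^r-\tilde\nu t$, where $\tilde\nu=\nu-(1-\theta)\Lambda_\nu\tau^{q-1}$. The majorant is concave and tangent to $1+t^2$ at $\tau$. So, if $\tilde\nu\ge0$, it is the function $f_{\tilde\nu}$ for the exponent $r$, and $k_{\tilde\nu}(r)\le k_\nu(q)$.

If $\tilde\nu\ge0$ at $r=p$, we get $k(p)\le k_\nu(q)$. Otherwise $\tilde\nu=0$ at some $r\in(p,q]$, and $k(p)\le k_0(p)\le k_0(r)\le k_\nu(q)$. Hence $k(p)\le k(q)$. □

The next lemma is a form of the averaging argument of Cai and Zhang [1], which also underlies [12].

**Lemma 5** *Let $\delta_{2s}<\delta<1$ and $\kappa=(1-\delta)/(1+\delta)$. Every $v\in K\setminus\{0\}$ has more than $2s$ nonzero entries. Suppose moreover that $v=z+\mathbb Ew$, where the random vector $w$ takes finitely many values. Assume that each value has support disjoint from that of $z$, with $\|w\|_0\le s$ and $\|z\|_0+\|w\|_0\le2s$. Then, for every $c\ge(1-\kappa)/2$,*
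$$\kappa\|v\|_2^2\le c^2\,\mathbb E\|w\|_2^2+(1-2c)\|\mathbb Ew\|_2^2.\tag{7}$$

*Proof* Let
$$B=(1+\delta)^{-1/2}\begin{pmatrix}AD\\ Id-D^*D\end{pmatrix}.$$
Then $Bv=0$. Since $D^*D$ is an orthogonal projection, $\kappa\|\xi\|_2^2\le\|B\xi\|_2^2\le\|\xi\|_2^2$ whenever $\|\xi\|_0\le2s$. This proves the first assertion.

Put $X=\|z\|_2^2$, $Y=\mathbb E\|w\|_2^2$ and $Z=\|\mathbb Ew\|_2^2$. If $w'$ is an independent copy of $w$, then
$$V:=\mathbb E\|B(w-\mathbb Ew)\|_2^2=\tfrac12\mathbb E\|B(w-w')\|_2^2\le Y-Z.$$
Let $e=1-c-\kappa$, so that $c^2-e^2=(1-\kappa)(2c-1+\kappa)\ge0$. Both $B(z+cw)$ and $B(\kappa z-ew)$ have mean $(1-c)Bz$. Therefore
$$\begin{aligned}\kappa(X+c^2Y)&\le\mathbb E\|B(z+cw)\|_2^2=\mathbb E\|B(\kappa z-ew)\|_2^2+(c^2-e^2)V\\&\le\kappa^2X+e^2Y+(c^2-e^2)(Y-Z).\end{aligned}$$
Rearranging and dividing by $1-\kappa$ gives $\kappa X+(2c-1+\kappa)Z\le c^2Y$. As $\|v\|_2^2=X+Z$, this is (7). □

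Our examples use measurement matrices with orthogonal rows, as in [4].

**Lemma 6** *Let $W\subset\mathbb R^d$ be a subspace with orthogonal projection $P$, and let $K\subset W$ be spanned by nonzero vectors $v^j$ with disjoint supports. Suppose that $0\le\omega<\kappa\le1$ and*
$$\|v^j-v^j_{\max(2s)}\|_2^2\ge\kappa\|v^j\|_2^2\ \text{ for all }j,\qquad\|z-Pz\|_2^2\le\omega\|z\|_2^2\ \text{ if }\|z\|_0\le2s.$$
*Let the rows of $D$ be an orthonormal basis of $W$. Then some matrix $A$ satisfies $D^*\ker A=K$ and*
$$\delta_{2s}\le\frac{1-(\kappa-\omega)}{1+(\kappa-\omega)}.$$

*Proof* Let the rows of $A_0$ be an orthonormal basis of $(DK)^\perp$. For $\|z\|_0\le2s$, the Cauchy–Schwarz inequality on each support gives
$$\|Dz\|_2^2\ge\|A_0Dz\|_2^2=\|Pz\|_2^2-\sum_j\frac{\langle z,v^j\rangle^2}{\|v^j\|_2^2}\ge(\kappa-\omega)\|z\|_2^2\ge(\kappa-\omega)\|Dz\|_2^2.$$
Take $A=\sqrt{2/(1+\kappa-\omega)}\,A_0$. □

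To study $\mathcal Q$, we must handle signals that are arbitrarily large compared with the kernel vector. For a subspace $V\subset\mathbb R^d$ and an index set $E$, the map $u\mapsto u_{E^c}$ on $V$ has a linear right inverse on its range. Hence there is a linear map $L_E:V\to V$ with
$$(L_Eu)_{E^c}=u_{E^c},\qquad\|L_Eu\|_2\le C\|u_{E^c}\|_2.\tag{8}$$

**Lemma 7** *Let $q_j\to q$ in $(0,1]$, $u^j\in W_s$, $v^j\to v$ and $\Delta_{q_j}(u^j,v^j)\to\ell$. Then $\Delta_q(u,v)\le\ell$ for some $u\in W_s$.*

*Proof* Pass to a subsequence on which the $u^j$ have a common support and each coordinate converges in $[-\infty,\infty]$. Let $V\subset W_s$ consist of the vectors of $W$ that vanish off this support. Let $J$ be the set of coordinates with infinite limits, and let $\sigma_i$, $i\in J$, be the signs of those limits.

By (8), $L_Ju^j$ converges to some $b\in V$. For a fixed large $j$, the vector $a=u^j-L_Ju^j\in V$ has support $J$ and signs $\sigma_i$. Put
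$$\ell_0=\sum_{i\notin J}\big(|b_i+v_i|^q-|b_i|^q\big).$$

Suppose that $q<1$. The terms with $i\in J$ tend to zero, so $\ell=\ell_0$. For each real $y$, as $R\to\infty$,
$$\int_{-R}^R\big(|t+y|^q-|t|^q\big)\,dt=\frac{(R+y)^{q+1}+(R-y)^{q+1}-2R^{q+1}}{q+1}\to0.$$
Hence the integral of $\Delta_q(b+ta,v)-\ell_0$ over $[-R,R]$ tends to zero. This continuous function of $t$ therefore cannot be positive everywhere, which proves the claim.

Suppose that $q=1$. We may assume that $|u_i^j|^{q_j-1}\to\theta_i\in[0,1]$ for $i\in J$. By the mean value theorem,
$$\ell-\ell_0=\sum_{i\in J}\theta_i\sigma_iv_i=\int_0^1\sum_{i\in J,\ \theta_i>y}\sigma_iv_i\,dy.$$
So, for some $y\in(0,1)$, the set $E=\{i\in J:\theta_i\le y\}$ satisfies $\ell_0+\sum_{J\setminus E}\sigma_iv_i\le\ell$.

For $i\in E$ and $m\notin E$, we have $u_m^j/u_i^j\to0$. This is clear if $m\notin J$. If $m\in J$, it follows from $|u_m^j/u_i^j|^{1-q_j}\to\theta_i/\theta_m<1$ and $q_j\to1$. By (8), $a'=u^j-L_Eu^j\in V$ has support $E$ for a fixed large $j$. For large $t$,
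$$\Delta_1(b+ta\pm t^2a',v)=\ell_0+\sum_{J\setminus E}\sigma_iv_i\pm\sum_E\operatorname{sgn}(a_i')v_i.$$
One of the two signs gives a value at most $\ell$. □

The last lemma produces failure on one prescribed interval.

**Lemma 8** *Let $s\ge2$ and $0<a\le b\le1$. There are orthogonal vectors $v,\zeta\in\mathbb R^{2s+1}$, with all $v_i>0$, such that:*

(a) *if $q\in[a,b]$, then $\Delta_q(u,v)\le0$ for some $u\perp\zeta$ with $\|u\|_0\le s$;*

(b) *if $q\in(0,1]\setminus[a,b]$, then $\Delta_q(u,v)>0$ whenever $\|u\|_0<s$, and also whenever $\|u\|_0=s$ and $u\perp\zeta$.*

*Proof* If $b=1$, take $\zeta=0$. Let $v$ have $s$ entries equal to $1$ and $s+1$ entries equal to $\beta=(s/(s+1))^{1/a}$. The minimum of $\Delta_q(u,v)$ over $\|u\|_0\le s$ is $(s+1)\beta^q-s$, and the lemma follows.

Let $b<1$. For parameters $0<\rho<\beta<1$ and $\lambda\ge1$, take
$$v=(\underbrace{1,\dots,1}_{2s-2},\beta,\rho,\rho)^T,\qquad\zeta=(1,\underbrace{\lambda,\dots,\lambda}_{2s-3},1,1,\zeta_{2s+1})^T,$$
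where $\zeta_{2s+1}<0$ is determined by $\zeta\perp v$. Put
$$U=\lambda(s-1),\qquad g_q(t)=(t+1)^q-t^q,\qquad\Phi(q)=\beta^q+2\rho^q+g_q(U)-1.$$
The vector $u=(U,-1,\dots,-1,0,\dots,0)^T$ with $s$ nonzero entries is orthogonal to $\zeta$, and $\Delta_q(u,v)=\Phi(q)$. We show that each $u$ allowed in (b) satisfies $\Delta_q(u,v)>0$ or $\Delta_q(u,v)\ge\Phi(q)$. Then we arrange that $\{\Phi\le0\}=[a,b]$.

Write
$$\Delta_q(u,v)=2s-2+\beta^q+2\rho^q-\sum_{u_i\ne0}e_i,\qquad e_i=v_i^q+|u_i|^q-|u_i+v_i|^q.$$
We always have $e_i\le2v_i^q$, and $e_i\le v_i^q$ if $u_i>0$. If $\|u\|_0<s$ or $u_{2s+1}\ne0$, then $\sum e_i\le2s-2+2\rho^q$. Otherwise $u\perp\zeta$ forces a positive entry. If there are two positive entries, then $\sum e_i\le2s-2$. If the support meets $\{2s-1,2s\}$, then
$$\sum e_i\le\max\{2s-2+\beta^q,\ 2s-3+2\beta^q\}=2s-2+\beta^q.$$
In all these cases $\Delta_q(u,v)>0$.

In the remaining case, $u$ is supported on the first $2s-2$ coordinates. It has negative entries $-t_1,\dots,-t_{s-1}$ and one positive entry, which is at most $\lambda T$ with $T=\sum t_i$. Since $g_q$ is nonincreasing,
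$$\Delta_q(u,v)\ge s-2+\beta^q+2\rho^q+g_q(\lambda T)+\sum_i\big(|1-t_i|^q-t_i^q\big).$$
The right side is nonincreasing in $t_i$ on $[0,1]$. Using $-g_q'(t)=q(1-q)\int_0^1(t+y)^{q-2}dy$, its derivative for $t_i>1$ satisfies
$$\lambda g_q'(\lambda T)-g_q'(t_i-1)\ge q(1-q)\big(t_i^{q-2}-\lambda^{q-1}T^{q-2}\big)\ge0.$$
So the right side is smallest when all $t_i=1$, where it equals $\Phi(q)$.

It remains to choose the parameters. Since $U\ge1$, the function $q\mapsto g_q(U)$ is strictly convex for $q\ge0$, and so is $\Phi$. Let $\Phi[a,b]$ denote $(\Phi(b)-\Phi(a))/(b-a)$, or $\Phi'(a)$ if $a=b$. Put $\sigma=1-g_a(U)\in(0,1)$ and $\rho_1=(\sigma/3)^{1/a}$. For $0\le\rho\le\rho_1$, let $\beta=(\sigma-2\rho^a)^{1/a}$. Then $\Phi(a)=0$, and $\Phi[a,b]$ is continuous in $\rho$.

At $\rho=0$, the strictly convex function $\beta^q+g_q(U)-1$ vanishes at $0$ and $a$, so $\Phi[a,b]>0$. At $\rho=\rho_1$,
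$$\Phi(q)=3(\sigma/3)^{q/a}+g_q(U)-1.$$
As $U\to\infty$, $g_q(U)=q\int_0^1(U+y)^{q-1}dy$ and its $q$-derivative tend to zero uniformly on $[a,b]$. Hence $\Phi[a,b]<0$ at $\rho_1$ if $\lambda$ is large. Some $\rho\in(0,\rho_1)$ then gives $\Phi[a,b]=0$, with $\rho<\beta<1$. By strict convexity, $\{\Phi\le0\}=[a,b]$. □

## 3 Main results

The first theorem says when the exponent can be lowered from $1$.

**Theorem 9** *Let $D$ be a tight frame, let $0<q_0<1$, and suppose that $\delta_{2s}<\gamma(q_0)$. Let $x$ be an $s$-sparse signal that solves the noiseless $\ell_1$-minimization problem with $y=Ax$, not necessarily uniquely. Then $\ell_q$-minimization recovers $x$ for every $q\in(0,q_0]$. In particular, $1\in\mathcal Q$ implies $(0,q_0]\subset\mathcal Q$.*

*Remark 10* By Lemma 4, $\gamma(q)>\delta(q)$ for all $0<q<1$. Equations (2) and (5) give the following rounded values.

| $q$ | $1/2$ | $2/3$ | $0.9$ |
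|---|---|---|---|
| $\delta(q)$ | 0.858 | 0.808 | 0.738 |
| $\gamma(q)$ | 0.930 | 0.874 | 0.766 |

When $\delta_{2s}$ lies between the two constants, $\ell_q$-minimization may fail, but only on signals for which $\ell_1$-minimization fails too.

The constant is optimal both for single signals and for the recovery set.

**Theorem 11** *Let $0<q<1$ and $\gamma(q)<\delta<1$. There is an $s=s(q,\delta)$ for which both statements hold.*

(a) *With $D=Id$, there are a matrix $A$ with $\delta_{2s}<\delta$ and an $s$-sparse signal that is recovered by $\ell_1$-minimization and is not an $\ell_q$-minimizer.*

(b) *There are a tight frame $D$ and a matrix $A$ with $\delta_{2s}<\delta$, $1\in\mathcal Q$ and $q\notin\mathcal Q$.*

*Remark 12* By (5), $k(q)\to\sqrt2-1$ and $\gamma(q)\to\sqrt2/2$ as $q\to1$. So $\mathcal Q$ can be disconnected under any D-RIP bound above $\sqrt2/2$. Below this value, $\mathcal Q=(0,1]$ by [11] and Theorem 9.

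Next we describe all recovery sets.

**Theorem 13** *Fix $s\ge2$. For a nonempty set $Q\subset(0,1]$, the following are equivalent.*

(a) *$Q=\mathcal Q(A,D,s)$ for some tight frame $D$ and some matrix $A$.*

(b) *$Q$ is open in $(0,1]$, has finitely many components, and contains $(0,q_0)$ for some $q_0>0$.*

(c) *$Q=\mathcal Q(A,D,s)$ for some $N$, some tight frame $D\in\mathbb R^{N\times(N+1)}$, and some $A$ with $\delta_{2s}<1$.*

*Remark 14* For instance, recovery of all $s$-sparse signals can fail at $q=2/3$ and at no other exponent. The frames in (c) have many sparse signals, since each set of $s$ indices supports a subspace of $W$ of dimension at least $s-1$. For $D=Id$, recovery at small exponents is known from the work of Sun [8].

Finally, $\mathcal Q$ is unchanged if exact recovery is replaced by an error bound of the form used in [6, 7].

**Theorem 15** *An exponent $q\in(0,1]$ lies in $\mathcal Q$ if and only if there are constants $C_0,C_1$, depending on $A,D,s,q$, such that*
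$$\|\hat x-x\|_2\le C_0\epsilon+C_1\frac{\|D^*x-(D^*x)_{\max(s)}\|_q}{s^{1/q-1/2}}\tag{9}$$
*whenever $\|Ax-y\|_2\le\epsilon$ and $\hat x$ solves (1).*

## 4 Proof of main results

In the first two proofs we split the support by the sign of $u_iv_i$. This device, and the use of very large entries where the signs agree, come from [9].

### 4.1 Proof of Theorem 9

*Proof* Fix $q\le q_0$. By Lemma 4(c), we can choose $\delta\in(\delta_{2s},\gamma(q))$. Let $\kappa=(1-\delta)/(1+\delta)$. By (3), there is $\nu\in[0,2]$ with $k_\nu^2<\kappa$. Write $k,\Lambda,f$ for $k_\nu,\Lambda_\nu,f_\nu$, and put
$$c=\frac{1-k^2+(1-q)\Lambda k^q}{2},\qquad\psi(t)=\frac{2ckt-(2c-1+k^2)t^2}{k^2}.$$
Clearly $c\ge(1-\kappa)/2>0$. By (4), $f'(k)\ge-2k$. Hence $(1-q)\Lambda k^q=f(k)-kf'(k)\le1+k^2$, and so $c\le1$. Using $f(k)=1-k^2$, we also find
$$\frac{\psi(t)}t+\nu=(2-q)\Lambda k^{q-1}-(1-q)\Lambda k^{q-2}t.$$
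This is the tangent line at $k$ of the convex function $\Lambda t^{q-1}$. Therefore
$$\psi(t)\le f(t)\qquad(t\ge0).\tag{10}$$

Let $u=D^*x$ and $v\in K\setminus\{0\}$. By Lemma 5, $\|v\|_0>2s$. Choose $S\supset\operatorname{supp}u$ with $|S|=s$, and then $\alpha>0$ with
$$\sum_{i\notin S}\min\{1,|v_i|/\alpha\}=s.$$
Multiplying $u$ and $v$ by the same positive number, we may assume that $\alpha=k/c\ge k$. Write $t_i=|v_i|$, $H=\{i\notin S:t_i\ge\alpha\}$ and $T=(S\cup H)^c$. Then
$$s=|H|+\sum_Tct_i/k.\tag{11}$$

The vector $(t_i/\alpha)_{i\in T}$ lies in the polytope $\{\pi\in[0,1]^T:\sum\pi_i=s-|H|\}$, whose vertices have entries $0$ and $1$ (compare [1, Lemma 1.1]). So there is a random set $R\subset T$ of size $s-|H|$ that contains each $i$ with probability $t_i/\alpha$. Apply Lemma 5 with $z=v_{S\cup H}$ and $w=\alpha(\operatorname{sgn}v)_R$. Here $\mathbb Ew=v_T$ and $\mathbb E\|w\|_2^2=\alpha\|v_T\|_1$. Since $k^2<\kappa$,
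$$k^2\|v\|_2^2<\sum_T\big(ckt_i+(1-2c)t_i^2\big).$$
Divide by $k^2$ and add (11). With (4) and (10), this gives
$$\sum_S(1+t_i^2)<\sum_H(1-t_i^2)+\sum_T\psi(t_i)\le\sum_{i\notin S}f(t_i).\tag{12}$$

Let $S_-=\{i:u_iv_i<0\}$ and $S_+=S\setminus S_-$. On $S_-$ we use $1+t^2\ge f(t)$. On $S_+$ we use $1+t^2\ge\nu t$, which holds because $\nu\le2$. Then (12) yields
$$\Lambda\big(\|v_{S^c}\|_q^q-\|v_{S_-}\|_q^q\big)>\nu\big(\|v_{S^c}\|_1+\|v_{S_+}\|_1-\|v_{S_-}\|_1\big).\tag{13}$$
The bracket on the right equals $\Delta_1(u,\theta v)/\theta$ for small $\theta>0$. It is nonnegative because $x$ is an $\ell_1$-minimizer. The bracket on the left is at most $\Delta_q(u,v)$. Hence $\Delta_q(u,v)>0$. □

If $\delta_{2s}<\delta(q)$, one can take $\nu=0$. The $\ell_1$ hypothesis then drops out of (13), and we obtain the known condition (2).

### 4.2 Proof of Theorem 11

*Proof* Choose $0<k<k(q)$ with $(1-k^2)/(1+k^2)<\delta$. For $t\ge k$, consider
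$$\xi_-(t)=(-1-t^2,\ t^q,\ -t),\qquad\xi_+(t)=(-1-t^2,\ 0,\ t),\qquad\xi_0(t)=(1-t^2,\ -t^q,\ t).$$
We claim that some finite nonnegative combination of these vectors has three positive coordinates.

Suppose not. Separating their convex cone from the open positive orthant gives a nonzero vector $(\pi,\Lambda,\nu)\ge0$ whose inner product with each of them is nonpositive. If $\pi=0$, then $\xi_+$ gives $\nu=0$ and $\xi_-$ gives $\Lambda=0$. So we may take $\pi=1$. Then $\xi_+(1)$ gives $\nu\le2$, and the other two families give
$$1-t^2\le\Lambda t^q-\nu t\le1+t^2\qquad(t\ge k).\tag{14}$$

If $\tau_\nu\ge k$, then (14) gives $\Lambda\le\Lambda_\nu$, and hence $k_\nu\le k$. This contradicts $k<k(q)$.

If $\tau_\nu<k$, choose $\nu'\in(0,\nu)$ with $\tau_{\nu'}=k$, which is possible because $k<k_0<\tau_0$. At $t=k$, (14) gives $\Lambda\le\Lambda_{\nu'}+(\nu-\nu')k^{1-q}$. So, for $t\ge k$,
$$1-t^2\le\Lambda t^q-\nu t\le f_{\nu'}(t)+(\nu-\nu')(k^{1-q}t^q-t)\le f_{\nu'}(t).$$
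Thus $k_{\nu'}\le k$, again a contradiction. The claim follows.

Take such a combination, and let $m_-,m_+,m_0$ be the weighted sums of $t$ over the three families. The first two coordinates show that $m_0>0$ and $m_->0$. If $m_+>m_-$, multiply the weights of the $\xi_+$ by $m_-/m_+$, which keeps all coordinates positive. So we may assume that $|m_+-m_-|<m_0$. All these inequalities are strict, so the weights can be taken rational, and then integral.

List each value $t$ as often as its weight. This gives a vector $v\in[k,\infty)^m$ and a partition $S_-,S_+,S_0$ of its indices. With $s=|S_-|+|S_+|$,
$$m-2s>\|v\|_2^2,\qquad\|v_{S_-}\|_q^q>\|v_{S_0}\|_q^q,\qquad\big|\|v_{S_+}\|_1-\|v_{S_-}\|_1\big|<\|v_{S_0}\|_1.\tag{15}$$

Let $u$ equal $-v$ on $S_-$, a large constant $L$ on $S_+$, and $0$ on $S_0$. Since $(L+v_i)^q-L^q\to0$, the second inequality in (15) gives $\Delta_q(u,v)<0$ for large $L$. The third inequality and convexity give
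$$\Delta_1(\theta u,\theta'v)>0\qquad(\theta\in\mathbb R,\ \theta'\ne0).\tag{16}$$
The first gives
$$\|v-v_{\max(2s)}\|_2^2\ge(m-2s)k^2>k^2\|v\|_2^2.$$
Lemma 6 with $W=\mathbb R^m$, $K=\mathbb Rv$, $\kappa=k^2$ and $\omega=0$ proves (a).

For (b), let $r=m+s$, and let $G_1\in\mathbb R^{r\times m}$ have kernel $\operatorname{span}(u,v)$. Form $G_2$ by placing $2M$ copies of the $r\times r$ identity side by side and applying a small generic perturbation. Then $G_2G_2^*\succeq M\,Id$, and the columns of $G_2$ have norm at most $2$. Any $s$ of them are linearly independent modulo the range of $G_1$, which has codimension greater than $s$.

Put $G=(G_1\ G_2)$, $W=\ker G$ and $K=\mathbb R(v,0)$. A vector of $W_s$ has zero second block, so its first block lies in $\operatorname{span}(u,v)$. Since $|S_0|>s$, we get $W_s=\mathbb R(u,0)$. Thus $1\in\mathcal Q$ by (16), while $q\notin\mathcal Q$.

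Finally, let $\Gamma$ be a bound for the column norms of $G$ that is independent of $M$. For $\|z\|_0\le2s$,
$$\|z-Pz\|_2^2=\langle(GG^*)^{-1}Gz,Gz\rangle\le\frac{2s\Gamma^2}{M}\|z\|_2^2.$$
For large $M$, Lemma 6 gives $\delta_{2s}<\delta$. □

### 4.3 Proof of Theorem 13

*Proof* Clearly (c) implies (a).

*(a) implies (b).* We may assume that $K\ne\{0\}$. Lemma 7, applied to unit vectors of $K$, shows that the complement of $\mathcal Q$ is closed in $(0,1]$.

Wilkie's theorem [10] implies that every subset of $\mathbb R$ definable with real parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. The condition that $\Delta_q(u,v)>0$ for all $u\in W_s$ and $v\in K\setminus\{0\}$ is a first-order formula in this structure. So $\mathcal Q$ has finitely many components.

Since $\mathcal Q\ne\emptyset$, no nonzero vector of $K$ is a difference of two vectors of $W_s$. Let $|S|,|T|\le s$, and consider the linear map $(u,v)\mapsto(u+v)_{T^c}$, where $u\in W$ is supported in $S$ and $v\in K$. It vanishes only if $v=0$. There are finitely many pairs $S,T$, so one constant $C$ satisfies
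$$\|v\|_\infty\le C\|(u+v)_{T^c}\|_\infty\qquad(u\in W_s,\ v\in K,\ |T|\le s).$$

Given $v\ne0$, rescale $(u,v)$ so that the $(s+1)$th largest magnitude in $u+v$ is $1$. Then $\|v\|_\infty\le C$, and $E=\{i:|u_i+v_i|\ge1\}$ has at least $s+1$ elements. The $i$th term of $\Delta_q(u,v)$ is at least $\mathbf 1_E(i)$ if $u_i=0$. Otherwise it is at least $\mathbf 1_E(i)-(1+C)^q$, where for $i\in E$ we use that $(t+C)^q-t^q$ is nonincreasing in $t$. Hence
$$\Delta_q(u,v)\ge s+1-s(1+C)^q,$$
which is positive for all small $q$.

*(b) implies (c).* The complement of $Q$ in $(0,1]$ is a finite union of intervals $[a_j,b_j]$ with $0<a_j\le b_j\le1$. Place the corresponding pairs $v^j,\zeta^j$ of Lemma 8 on disjoint blocks of coordinates, and append $M\ge2$ further coordinates. Let $\zeta$ equal $\zeta^j$ on block $j$ and $1$ on the appended coordinates. Put
$$W=\zeta^\perp,\qquad K=\operatorname{span}\{v^j\}\subset W.$$
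Then $d=N+1$. Each $v^j$ has $2s+1$ nonzero entries, and
$$\|z-Pz\|_2^2=\frac{\langle z,\zeta\rangle^2}{\|\zeta\|_2^2}\le\frac{2s\|\zeta\|_\infty^2}{M}\|z\|_2^2\qquad(\|z\|_0\le2s).$$
For large $M$, Lemma 6 provides $D$ and $A$ with $\delta_{2s}<1$.

If $q\in[a_j,b_j]$, Lemma 8(a) shows that $q\notin\mathcal Q$. Now let $q\in Q$, $u\in W_s$ and $v=\sum\theta_jv^j\ne0$. Let $u^j$ be the restriction of $u$ to block $j$. Either $\|u^j\|_0<s$, or $u^j$ carries the whole support of $u$ and is orthogonal to $\zeta^j$. By Lemma 8(b),
$$\Delta_q(u,v)=\sum_{\theta_j\ne0}|\theta_j|^q\,\Delta_q(u^j/\theta_j,v^j)>0.$$
Therefore $\mathcal Q=Q$. □

### 4.4 Proof of Theorem 15

*Proof* Bound (9) with $\epsilon=0$ gives $q\in\mathcal Q$. Conversely, let $q\in\mathcal Q$. By Lemma 7 with $q_j=q$, there is $\mu>0$ such that $\Delta_q(u,v)\ge\mu\|v\|_2^q$ on $W_s\times K$.

Let $E$ be the support of $(D^*x)_{\max(s)}$. Apply (8) with $V=W$, and put $r=L_ED^*x$ and $u=D^*x-r\in W_s$. Then
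$$\|r\|_q\le C\|D^*x-(D^*x)_{\max(s)}\|_q.$$
Write $\hat x-x=h_0+h_1$ with $h_0\in\ker A$ and $h_1\perp\ker A$. Since $\|Ah_1\|_2\le2\epsilon$, we have $\|h_1\|_2\le C'\epsilon$. From $u+D^*h_0=D^*\hat x-r-D^*h_1$ and $\|D^*\hat x\|_q^q\le\|u\|_q^q+\|r\|_q^q$, we obtain
$$\mu\|h_0\|_2^q\le\Delta_q(u,D^*h_0)\le2\|r\|_q^q+\|D^*h_1\|_q^q.$$
These estimates imply (9). □

## 5 Conclusion

For $s$-sparse signals, noiseless recovery passes from $\ell_1$- to $\ell_q$-minimization whenever $\delta_{2s}<\gamma(q)$, and no larger constant works for all $s$. The constant is given by (3), and by the single equation (5) when $q\ge1-1/\sqrt2$. If only $\delta_{2s}<1$ is assumed and $s\ge2$, one redundant frame vector allows recovery to fail on exactly any prescribed finite union of closed intervals in $(0,1]$. We have not determined the best constant for each fixed $s$, or the threshold for passing from $\ell_p$ to $\ell_q$ when $q<p<1$.
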